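\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title[Controllability with several point masses]{On controllability to trajectories of a simplified fluid-structure model with several fixed or moving masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove local exact controllability to trajectories for a one-dimensional semilinear heat equation with finitely many fixed point masses, a piecewise Lipschitz density and a control on an arbitrary interval. We then let $N$ masses move with a viscous Burgers fluid with convective term $\kappa ww_x$. The control acts on one side of the masses, the target is an uncontrolled trajectory, and both the velocity and the positions must be reached. For $N=1$ local exact controllability holds for every target. For $N\ge2$ and $\kappa\ne2$ it holds for an open dense set of targets and fails at rest states. For $N\ge2$ and $\kappa=2$ there are $N-1$ first integrals, and it holds on their level sets.
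\end{abstract}

\maketitle

\section{Introduction and main results}

We study two controllability problems for a one-dimensional viscous medium carrying point masses $M_1,\dots,M_N>0$. Let $\Omega=(a,b)$ be a bounded interval, $\omega=(d,d')\subset\Omega$, $Q=(0,T)\times\Omega$ and $Q_\omega=(0,T)\times\omega$. The control is a function $u\in L^2(Q_\omega)$.

In the first problem the masses sit at fixed nodes $x_1<\dots<x_N$ in $\Omega$. Put $x_0=a$, $x_{N+1}=b$, $I_j=(x_j,x_{j+1})$ and $Q_j=(0,T)\times I_j$. The system is
\begin{gather}
\rho w_t-w_{xx}+g(t,x,w,w_x)=f+\chi_\omega u\quad\text{in }Q_0,\dots,Q_N,\label{e1}\\
[w]_j=0,\qquad M_jw_t(t,x_j)=[w_x]_j+r_j(t),\qquad j=1,\dots,N,\label{e2}\\
w(t,a)=w(t,b)=0.\label{e3}
\end{gather}
Here $[\cdot]_j$ is the right limit minus the left limit at the $j$-th mass, $f\in L^2(Q)$ and $r_j\in L^2(0,T)$. Solutions belong to the space $W$ of strong solutions defined at the end of this section. We assume that
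\begin{equation}\label{h1}
\rho\ \text{is Lipschitz on each }Q_j,\qquad\inf\rho>0.
\end{equation}
The function $g(t,x,\xi_1,\xi_2)$ is measurable in $(t,x)$ and $C^1$ in $(\xi_1,\xi_2)$, and $g(\cdot,\cdot,0,0)\in L^2(Q)$. For every $R>0$ we require a constant $C_R$ and a function $c_R\in L^\infty(0,T;L^2(\Omega))$ such that
\begin{equation}\label{h2}
|\partial_{\xi_1}g|\le c_R(t,x)+C_R|\xi_2|,\qquad|\partial_{\xi_2}g|\le C_R\qquad\text{for }|\xi_1|\le R.
\end{equation}

{\bf Remark.} {\it These assumptions allow $g=\kappa ww_x+\beta w_x+cw$ with $\beta\in L^\infty(Q)$ and $c\in L^\infty(0,T;L^2(\Omega))$. A coefficient of $w_{xx}$ satisfying \eqref{h1} can be removed by division.}

\smallskip
{\bf Condition 1.} {\it The pair $(\bar w,\bar u)\in W\times L^2(Q_\omega)$ solves \eqref{e1}--\eqref{e3}.}

\begin{theorem}\label{T1}
Under the above assumptions and Condition 1 there are $\varepsilon,C>0$ with the following property. If $w_0\in H^1_0(\Omega)$ and $\|w_0-\bar w(0)\|_{H^1_0}\le\varepsilon$, then \eqref{e1}--\eqref{e3} has a solution $(w,u)\in W\times L^2(Q_\omega)$ with $w(0)=w_0$, $w(T)=\bar w(T)$ and
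\[
\|w-\bar w\|_W+\|u-\bar u\|_{L^2(Q_\omega)}\le C\|w_0-\bar w(0)\|_{H^1_0}.
\]
\end{theorem}

In the second problem the masses move with the fluid, as in the model of V\'azquez and Zuazua \cite{VZ1,VZ2}. Their positions $h_j(t)$ are unknown, and for a given $\kappa\in\R$
\begin{gather}
w_t-w_{xx}+\kappa ww_x=\chi_\omega u\quad\text{for }x\ne h_j(t),\qquad w(t,a)=w(t,b)=0,\label{m1}\\
w(t,h_j(t))=h_j'(t),\qquad M_jh_j''(t)=[w_x]_j,\qquad j=1,\dots,N.\label{m2}
\end{gather}
The state space $\cS$ consists of the pairs $Y=(w,h)\in H^1_0(\Omega)\times\R^N$ with $h_0:=a<h_1<\dots<h_N<h_{N+1}:=b$. Let $X_h:[0,N+1]\to[a,b]$ be the piecewise affine map with $X_h(j)=h_j$, and put $v=w\circ X_h$. The map $(w,h)\mapsto(v,h)$ is a homeomorphism of $\cS$ onto an open convex subset of $H^1_0(0,N+1)\times\R^N$, with which we identify $\cS$. A solution of \eqref{m1}, \eqref{m2} is required to stay in $\cS$ and to satisfy $v\in W$.

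Each $\bar Y_0\in\cS$ generates a unique solution $\bar Y(t)=(\bar w(t),\bar h(t))$, $t\ge0$, with $u=0$ (Theorem \ref{A2}). We call it the free trajectory of $\bar Y_0$. Let $\Sigma\subset\cS$. The system is {\it locally controllable to $\bar Y$ from $\Sigma$ in time $T$} if for every $\delta>0$ there is a neighborhood $U$ of $\bar Y_0$ such that for each $Y_0\in U\cap\Sigma$ the system has a solution $(Y,u)$ with
\begin{equation}\label{goal}
Y(0)=Y_0,\qquad Y(T)=\bar Y(T)
\end{equation}
and $\|u\|_{L^2(Q_\omega)}\le\delta$. We omit $\Sigma$ when $\Sigma=\cS$. Finally, for $0\le j\le N-1$ set
\[
J_j(w,h)=\int_{h_j}^{h_{j+1}}\exp\Big(-\int_a^xw\,dx'-\sum_{i=1}^jM_iw(h_i)\Big)dx,
\]
and let $\cI=(J_1/J_0,\dots,J_{N-1}/J_0)$.

\begin{theorem}\label{T2}
Let $T>0$ and let $\bar Y$ be a free trajectory with $\bar h_N(0)<d$.
\begin{enumerate}
\item[(i)] If $N=1$, the system \eqref{m1}, \eqref{m2} is locally controllable to $\bar Y$ in time $T$.
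\item[(ii)] Let $N\ge2$ and $\kappa\ne2$. There is a real analytic function $\Delta\not\equiv0$ on $\cS$, independent of $T$ and $\omega$, such that the system is locally controllable to $\bar Y$ in time $T$ whenever $\Delta(\bar Y_0)\ne0$. The set $\{\Delta\ne0\}$ is open and dense in $\cS$.
\item[(iii)] If $N\ge2$, $\kappa\ne2$ and $\bar w\equiv0$, the system is not locally controllable to $\bar Y$ in time $T$.
\item[(iv)] Let $N\ge2$ and $\kappa=2$. For any control, $\cI$ is constant along a solution as long as $h_N\le d$. The system is locally controllable to $\bar Y$ from $\{\cI=\cI(\bar Y_0)\}$ in time $T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cor}
Let $N=1$ and $\omega=(d,b)$. For any $Y_0,\bar Y_0\in\cS$ there is $T_0$ such that \eqref{m1}--\eqref{goal} has a solution for every $T\ge T_0$.
\end{corollary}

Imanuvilov \cite[Theorem 1.1]{Im} proved the controllability statement of Theorem \ref{T1} for one fixed mass, a control interval adjacent to the boundary, piecewise $C^1$ leading and first order coefficients, and a $C^2$ nonlinearity of polynomial growth. For linear equations with time independent coefficients, null controllability was obtained by spectral methods in \cite{HM,BB} for one mass and in \cite{AB} for several masses.

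For one moving mass and $\kappa=1$, local controllability to rest is due to Doubova and Fern\'andez-Cara \cite{DF}, with controls at both ends, and to Liu, Takahashi and Tucsnak \cite{LTT}, with one control. Forces acting on the mass itself are studied in \cite{CMRT,RRT}. In these papers the target is a rest state, while in \cite{Im} the target is general but the interface does not move. The closest result known to us for a free boundary and a nonstationary target concerns the one-phase Stefan problem \cite{BFS}. The Lagrangian results of \cite{Ho,KSV} prescribe final positions of fluid points, but not the final velocity. The obstruction in (iii) is quadratic, like the one found by Marbach \cite{Ma} for a different control of the Burgers equation. We do not know whether, for $\kappa\ne2$, local controllability can fail along a free trajectory that is not at rest.

Both theorems rest on one Carleman estimate. From \cite{Im} we take the use of first order factors and of different powers of the large parameter on the two sides of a mass. Weights with a corner at the interface appear in \cite{DOP}, and the duality arguments follow \cite{FI}. For moving masses the estimate leaves at most $N$ independent adjoint solutions unobserved. We continue them analytically to all $t>0$. For one mass they are then excluded by letting $t\to\infty$. For several masses we analyze them with the Hopf--Cole transformation.

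\smallskip
{\bf Notations.} Let $\mu=dx+\sum_{j=1}^N\delta_{x_j}$, $H=L^2(\Omega,\mu)$, $V=H^1_0(\Omega)$, $D=\{z\in V:z|_{I_j}\in H^2(I_j)\text{ for all }j\}$ and
\[
W=W(0,T)=L^2(0,T;D)\cap H^1(0,T;H)\subset C([0,T];V).
\]
The products of $H,V,D$ with $\R^N$ are $\cH,\cV,\cD$, and $\cW=W\times H^1(0,T;\R^N)$. The norm of $L^2(0,T;H)$ or $L^2(0,T;\cH)$ is $\|\cdot\|$. For a set $O$, $\|\cdot\|_O$ is the $L^2$ norm for Lebesgue measure on $O$. We write $z\in H^{1,2}$ if $z,z_t,z_x,z_{xx}\in L^2$.

A pair $(\rho,\gamma)$ is {\it admissible} if both functions satisfy \eqref{h1} and $\gamma$ is independent of $x$ on each $Q_j$. We set $\rho(t,x_j)=M_j$ and define $A_\gamma:D\to H$ by
\[
A_\gamma z=\gamma z_{xx}\ \text{on }I_j,\qquad(A_\gamma z)(x_j)=[\gamma z_x]_j.
\]
Then $\int pA_\gamma z\,d\mu=-\int\gamma z_xp_x\,dx$ for $p\in V$. Controls and lower order terms, such as $\beta z_x+cz$, are given the value $0$ at the nodes. In this way one equation in $H$ contains the interface conditions.

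\section{Observability estimate}

Shrinking $\omega$, we assume that $\bar\omega\subset I_m$ for some $m$. Fix open intervals $\omega_2\Subset\omega_1\Subset\omega$. Let $\nu=N-|j-m|$ on $I_j$, and let $\nu(x_j)$ be the mean of the two adjacent values. Put
\[
\tau(t)=\frac{s}{t^4(T-t)^4},\qquad E(t,x)=\tau^{\nu(x)}e^{\tau\psi(x)},\qquad P=\rho\partial_t+A_\gamma.
\]

\begin{proposition}\label{Carl}
Let $(\rho,\gamma)$ be admissible. There are a function $\psi\in C(\bar\Omega)$, smooth on each $\bar I_j$, and constants $\alpha,s_0,C>0$ such that $-\frac54\alpha<\psi<-\alpha$ on $\bar\Omega$ and, for $s\ge s_0$ and $p\in W$,
\begin{multline}\label{carl}
\|\tau^{3/2}Ep\|+\|\tau^{1/2}Ep_x\|_Q+\sum_{j=1}^N\sum_\pm\|E(\cdot,x_j)p_x(\cdot,x_j\pm0)\|_{(0,T)}\\
\le C\big(\|E\,Pp\|+\|\tau^{3/2}Ep\|_{Q_\omega}\big).
\end{multline}
The function $\psi$ and the constants depend on $\rho,\gamma$ only through their lower bounds and Lipschitz norms.
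\end{proposition}

We first construct $\psi$ and prove an estimate for ordinary differential equations.

\begin{proposition}\label{ODE}
There is $\psi$ as above with the following property. Let $\rho,\gamma$ be frozen at some time, and let $\tau$ be a sufficiently large constant. Then for all $\xi\in\R$ and all complex valued $p\in D$ vanishing on $\omega_2$,
\begin{multline}\label{ode}
\tau^3\|Ep\|_H^2+\int_\Omega E^2\big(\tau|p'|^2+\tau^{-1}|\xi p|^2+\tau^{-1}|p''|^2\big)dx\\
+\sum_{j,\pm}E(x_j)^2|p'(x_j\pm0)|^2\le C\|E(i\xi\rho+A_\gamma)p\|_H^2.
\end{multline}
\end{proposition}

{\bf Proof.} The two components of $\Omega\setminus\omega_2$ are treated separately and symmetrically. Afterwards one extends $\psi$ smoothly over $\omega_2$ and subtracts a large constant to obtain the bounds on $\psi$. We consider the left component, and in this proof $x_{m+1}$ denotes the left end of $\omega_2$. After division by a power of $\tau$ we may assume $\nu=j$ on $I_j$.

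Define $k$ by $k^2=-i\xi\rho/\gamma$ and $r:=\operatorname{Re}k=|k|/\sqrt2$. Then $|k'|\le C_0|k|$ and $|r'|\le C_0r$, with $C_0$ independent of $\xi$. Let $\psi$ be continuous with
\[
\psi'=R^je^{(C_0+2)(x-a)}\quad\text{on }I_j,
\]
where $R\ge1$ is chosen in Step 3. Until then all constants are independent of $R$. With $\sigma=\tau\psi'$ and $\tau_j=R^j\tau$ we have $\tau_j\le\sigma\le C\tau_j$ on $I_j$. Set
\begin{gather*}
v=e^{\tau\psi}p,\qquad q=e^{\tau\psi}p',\qquad f=e^{\tau\psi}(p''-k^2p),\qquad\sigma_\pm=\sigma\pm r,\\
U_\pm=q\pm kv,\qquad\cE=|U_+|^2+|U_-|^2=2|q|^2+2|kv|^2.
\end{gather*}
On each $I_j$,
\begin{equation}\label{U}
U_\pm'=(\sigma\pm k)U_\pm+f\pm k'v.
\end{equation}

{\bf Step 1: one interval.} Since $r\le\sigma+|\sigma_\pm|$, we have $\sigma_\pm'\ge2\sigma-C_0|\sigma_\pm|$. Also $2|k'v|^2\le C_0^2\cE$. Hence, for large $\tau$, the function $J=\sum_\pm\sigma_\pm|U_\pm|^2$ satisfies
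\[
J'\ge\sum_\pm\big((\sigma_\pm'+\sigma_\pm^2)|U_\pm|^2-|f\pm k'v|^2\big)\ge\frac12\sum_\pm(\sigma+\sigma_\pm^2)|U_\pm|^2-2|f|^2.
\]
Moreover $|J-\sigma\cE|\le4r|kv||q|\le\frac12\sigma\cE+C\sigma^{-1}|\xi v|^2$. Write
\[
Z_j=\int_{I_j}\sum_\pm(\sigma+\sigma_\pm^2)|U_\pm|^2,\qquad F_j=\int_{I_j}|f|^2,\qquad\Xi_j=|\xi v(x_j)|^2,
\]
and $\cE_j^\pm=\cE(x_j\pm0)$. Note that $\Xi_0=\Xi_{m+1}=\cE_{m+1}^-=0$. Integration over $I_j$ gives
\begin{equation}\label{sa}
Z_j+\tau_j\cE_j^+\le C\big(F_j+\tau_j\cE_{j+1}^-+\tau_j^{-1}(\Xi_j+\Xi_{j+1})\big),\qquad0\le j\le m.
\end{equation}

{\bf Step 2: one mass.} Let $1\le j\le m$ and $G_j=|i\xi M_jv(x_j)+[\gamma q]_j|^2$. We claim that
\begin{equation}\label{sb}
\cE_j^-+\Xi_j\le C\big(\tau_{j-1}^2\cE_j^++G_j+\tau_{j-1}^{-1}F_{j-1}+\tau_{j-1}^{-2}Z_{j-1}\big).
\end{equation}
By the continuity of $v$ and the definition of $G_j$,
\[
\cE_j^-\le C(\cE_j^++G_j+\Xi_j),\qquad\Xi_j\le C\big(\cE_j^++G_j+|U_-(x_j-0)|^2\big).
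\]
If $r<2\sigma$ somewhere on $I_{j-1}$, then $|\xi|\le C\tau_{j-1}^2$. So $\Xi_j\le C|\xi|\cE_j^+\le C\tau_{j-1}^2\cE_j^+$, and \eqref{sb} follows. Otherwise $\sigma_-\le-\sigma$ on $I_{j-1}$, and \eqref{U} yields $(|U_-|^2)'\le\sigma^{-1}|f-k'v|^2$. We integrate from $x$ to $x_j$ and average over $x\in I_{j-1}$:
\[
|U_-(x_j-0)|^2\le C\int_{I_{j-1}}\Big(|U_-|^2+\frac{|f|^2+\cE}{\tau_{j-1}}\Big)\le C\Big(\frac{F_{j-1}}{\tau_{j-1}}+\frac{Z_{j-1}}{\tau_{j-1}^2}\Big).
\]
This gives \eqref{sb} in the second case.

{\bf Step 3: summation.} Let $\theta_0=1$, $n_j=\tau_{j-1}\theta_{j-1}$ and $\theta_j=\tau_jn_j$. Put $S=\sum_{j=0}^m\theta_j(Z_j+\tau_j\cE_j^+)$ and $S'=\sum_{j=1}^mn_j(\cE_j^-+\Xi_j)$. By \eqref{sa}, $S\le C(\sum\theta_jF_j+S')$. Since $n_j\tau_{j-1}^2=R^{-2}\theta_j\tau_j$, \eqref{sb} gives
\[
S'\le C(R^{-2}+\tau^{-1})S+C\sum\theta_jF_j+C\sum n_jG_j.
\]
Fix $R$ large. For large $\tau$ we obtain $S+S'\le C(\sum\theta_jF_j+\sum n_jG_j)$. Now $\theta_j$ and $n_j$ are fixed multiples of $\tau^{2j}$ and $\tau^{2j-1}$, so the terms with $p'$ in \eqref{ode} are estimated. So are those with $\xi p$ and $p''$, because
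\[
|\xi v|^2\le Cr^2\cE\le C\sum_\pm(\sigma^2+\sigma_\pm^2)|U_\pm|^2,\qquad e^{\tau\psi}p''=f+k^2v.
\]
Finally, $v'=\sigma v+q$ implies $(|v|^2)'\ge\tau|v|^2-\tau^{-1}|q|^2$, whence
\[
\tau^2|v(x_j)|^2+\tau^3\int_{I_j}|v|^2\le\tau^2|v(x_{j+1})|^2+\tau\int_{I_j}|q|^2.
\]
Multiply by $\tau^{2j}$ and sum. The point values on the right are absorbed, and the first term of \eqref{ode} is estimated. $\blacksquare$

\smallskip
{\bf Proof of Proposition \ref{Carl}.} For large $s$ we have $\tau\ge2$ and $|\tau'|\le\tau^{5/4}$. The function $\Upsilon(t)=\int_{T/2}^t\tau^{5/4}$ maps $(0,T)$ onto $\R$. Take $\chi\in C_0^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n)^2=1$, and put $\chi_n=\chi(\Upsilon-n)$, $t_n=\Upsilon^{-1}(n)$. Then
\begin{equation}\label{part}
\sum_n\chi_n^2=1,\qquad\sum_n|\chi_n'|^2\le C\tau^{5/2}.
\end{equation}
On the support of $\chi_n$ we have $|\tau(t)-\tau(t_n)|\le1$ and $|t-t_n|\le C\tau^{-5/4}$. In particular $E(t,x)$ and $E(t_n,x)$ are comparable there, uniformly in $n$ and $s$.

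Suppose first that $p=0$ on $(0,T)\times\omega_2$. Let $P_n$ be $P$ with coefficients frozen at $t_n$. Apply \eqref{ode}, with $\tau=\tau(t_n)$, to the Fourier transform in time of $p_n=\chi_np$, and integrate in $\xi$. Off the nodes,
\[
|(P-P_n)p_n|\le C\tau^{-5/4}(|\partial_tp_n|+|\partial_x^2p_n|).
\]
At $x_j$ the bound is $C\tau^{-5/4}\sum_\pm|\partial_xp_n(t,x_j\pm0)|$. The left side absorbs both errors, so $P_n$ may be replaced by $P$. Now sum over $n$, using $Pp_n=\chi_nPp+\chi_n'\rho p$. By \eqref{part} the commutators contribute $C\|\tau^{5/4}Ep\|^2$, which is absorbed too. Thus \eqref{carl} holds without its last term.

For general $p$ we apply this to $\vartheta p$, where $\vartheta(x)$ is smooth, vanishes on $\omega_2$ and equals $1$ outside $\omega_1$. We get \eqref{carl} with the additional term $C\|\tau^{1/2}Ep_x\|_{(0,T)\times\omega_1}$ on the right. To bound it, multiply $Pp$ by $\tau E^2\vartheta_1^2p$, where $\vartheta_1\in C_0^\infty(\omega)$ equals $1$ on $\omega_1$, and integrate by parts. Since $|E_t|\le C\tau^{5/4}E$ and $|E_x|\le C\tau E$ in $Q_\omega$, the additional term is bounded by the right side of \eqref{carl}. $\blacksquare$

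\section{Proof of Theorem \ref{T1}}

In this section $\gamma=1$ and $\cL=\rho\partial_t-A_1$. We begin with the linear problem.

\begin{proposition}\label{lin}
Let $\|\beta\|_{L^\infty(Q)}+\|c\|_{L^\infty(0,T;L^2(\Omega))}\le K$. For every $z_0\in V$ there is $(z,u)\in W\times L^2(Q_\omega)$ such that
\begin{equation}\label{linpb}
\cL z+\beta z_x+cz=\chi_\omega u,\qquad z(0)=z_0,\qquad z(T)=0,
\end{equation}
and $\|z\|_W+\|u\|_{Q_\omega}\le C(K)\|z_0\|_V$.
\end{proposition}

{\bf Proof.} Write $\|f\|_*=\|\tau^{-3/2}E^{-1}f\|$. The constants in Steps 1 and 2 do not depend on $s$.

{\bf Step 1.} For large $s$, \eqref{carl} also holds for $\tilde Pp=(\rho p)_t+A_1p$. Let $\|f\|_*<\infty$. Then $\iint fp\,d\mu\,dt$ is a bounded linear functional of the pair $(E\tilde Pp,\tau^{3/2}Ep|_{Q_\omega})$, $p\in W$. The Riesz theorem gives $z$ and $u$, depending linearly on $f$, with
\[
\|E^{-1}z\|+\|\chi_\omega u\|_*\le C\|f\|_*,\qquad\iint\big(z\tilde Pp+(f+\chi_\omega u)p\big)d\mu\,dt=0
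\]
for all $p\in W$. By Theorem \ref{A1}, $\tilde Pp$ ranges over $L^2(0,T;H)$ even under the restriction $p(T)=0$. Hence $z$ is the solution in $W$ of $\cL z=f+\chi_\omega u$, $z(0)=0$. Since $\|E^{-1}z\|<\infty$, also $z(T)=0$.

{\bf Step 2.} We show that
\begin{equation}\label{grad}
\|\tau^{-1}E^{-1}z_x\|_Q\le C\big(\|E^{-1}z\|+\|\tau^{-2}E^{-1}\cL z\|\big)\le C\|f\|_*.
\end{equation}
Fix $n$ and let $\tau=\tau(t_n)$, $y=e^{-\tau\psi}\chi_nz$, $\phi=e^{-\tau\psi}\cL(\chi_nz)$. If $\tilde y\in H^{1,2}(Q_j)$ has compact support in time and zero lateral values, multiplication by $\tilde y_{xx}/\rho$ shows that $\|\tilde y_{xx}\|_{Q_j}\le C\|\rho\tilde y_t-\tilde y_{xx}\|_{Q_j}$. Apply this to $y-\sum_iy(t,x_i)\vartheta(\tau(x-x_i))$, where $x_i$ runs over the nodes adjacent to $I_j$, $\vartheta\in C_0^\infty(\R)$ and $\vartheta(0)=1$. This gives
\begin{multline*}
\|y_{xx}\|_{Q_j}\le C\big(\|\phi\|_{Q_j}+\tau\|y_x\|_{Q_j}+\tau^2\|y\|_{Q_j}\big)\\
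+C\sum_i\big(\tau^{-1/2}\|y_t(\cdot,x_i)\|_{(0,T)}+\tau^{3/2}\|y(\cdot,x_i)\|_{(0,T)}\big).
\end{multline*}
At $x_i$ the equation gives $|y_t|\le C(|\phi|+\tau|y|+\sum_\pm|y_x(t,x_i\pm0)|)$. By interpolation, on every $I_l$,
\[
\tau\|y_x\|_{I_l}+\tau^{1/2}\|y_x\|_{L^\infty(I_l)}\le\epsilon\|y_{xx}\|_{I_l}+C_\epsilon\tau^2\|y\|_{I_l}.
\]
The value of $\nu$ on $I_j$ differs by $1/2$ from its values at the adjacent nodes, and by $1$ from its values on the adjacent intervals. So we may multiply the estimate on $Q_j$ by $\tau^{-\nu-2}$, sum over $j$, and take $\epsilon$ small. The result is
\[
\|\tau^{-\nu-1}y_x\|_Q\le C\big(\|\tau^{-\nu}y\|+\|\tau^{-\nu-2}\phi\|\big).
\]
Squaring and summing over $n$ with the help of \eqref{part} proves \eqref{grad}.

{\bf Step 3.} By \eqref{grad} and the embedding $H^1(I_j)\subset L^\infty(I_j)$,
\[
\|\beta z_x+cz\|_*\le CKs^{-1/2}\|f\|_*.
\]
Fix $s$ so large that this factor is at most $1/2$. A Neumann series then shows that $\cL z+\beta z_x+cz=f+\chi_\omega u$, $z(0)=z(T)=0$, is solvable with $\|z\|_W+\|u\|_{Q_\omega}\le C\|f\|_*$. Let $z^0$ be the uncontrolled solution with $z^0(0)=z_0$, and let the smooth function $\vartheta(t)$ equal $1$ near $0$ and $0$ near $T$. We take $f=-\rho\vartheta'z^0$ and add $\vartheta z^0$ to the corresponding solution. $\blacksquare$

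\smallskip
{\bf Proof of Theorem \ref{T1}.} The closed unit ball $\mathcal C$ of $W$ is convex and compact in $L^2(0,T;V)$. For $\zeta\in\mathcal C$ put
\[
(c_\zeta,\beta_\zeta)=\int_0^1\nabla_\xi g(t,x,\bar w+\theta\zeta,\bar w_x+\theta\zeta_x)\,d\theta.
\]
By \eqref{h2}, Proposition \ref{lin} applies to these coefficients with $K$ independent of $\zeta$. Let $z_0=w_0-\bar w(0)$. Let $\mathcal F(\zeta)$ be the set of $z$ that solve \eqref{linpb} with these coefficients and some $u$, and satisfy the bound of that proposition. This set is nonempty and convex, and it lies in $\mathcal C$ if $C(K)\varepsilon\le1$.

The graph of $\mathcal F$ is closed. Indeed, let $\zeta_n\to\zeta$ and $z_n\to z$ in $L^2(0,T;V)$, with $z_n\in\mathcal F(\zeta_n)$. Along a subsequence the coefficients converge almost everywhere, hence weakly in $L^2(Q)$, and $(z_n,u_n)$ converges weakly in $W\times L^2(Q_\omega)$. So we can pass to the limit in \eqref{linpb}. By the Kakutani--Fan--Glicksberg theorem there is $z\in\mathcal F(z)$. If $u$ is its control, then $(\bar w+z,\bar u+u)$ is the required pair. $\blacksquare$

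\section{Proof of Theorem \ref{T2}}

We now use the spaces of Section 1 on $(0,N+1)$, with variable $y$ and nodes $1,\dots,N$. Let $L=\partial_yX_h$, so that $L=L_j:=h_{j+1}-h_j$ on $I_j$. Let $\hat v$ be the piecewise affine interpolant of $v$ at the integers. Put
\[
\rho=L\ \text{off the nodes},\qquad A=A_{1/L},\qquad B=\kappa v-\hat v.
\]
Since $\partial_tX_h=\hat v$, the system \eqref{m1}, \eqref{m2} becomes
\begin{equation}\label{str}
\rho v_t-Av+Bv_y=\rho\tilde u,\qquad h_j'=v(t,j),
\end{equation}
where $\tilde u=(\chi_\omega u)\circ X_h$. We abbreviate this as $Y'=G(Y)+(\tilde u,0)$ and denote the free trajectory of $Y_0$ by $S_tY_0$. As $L_t=\hat v_y$, the first equation means that for all $\theta\in V$
\begin{equation}\label{cons}
\frac d{dt}\int\rho v\theta\,d\mu=-\int\Big(\frac{v_y}L-\frac\kappa2v^2+v\hat v\Big)\theta_y\,dy+\int\rho\tilde u\theta\,d\mu.
\end{equation}

We shall use the following unique continuation theorem \cite{SS}. Let $J$ and $I$ be open intervals, $c\in C^1(J)$ positive, and $p\in H^{1,2}_{loc}(J\times I)$. Suppose that $|p_t+c(t)p_{yy}|\le C(|p|+|p_y|)$ locally. If $p=0$ on $J\times I'$ for a nonempty open $I'\subset I$, then $p=0$.

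\subsection{The linearized system and its adjoint}

Let $Y=(v,h)$ be a free trajectory. Put $\beta_j^\pm(t)=(v_y/L)(t,j\pm0)=w_x(t,h_j\pm0)$. For $\Pi=(p,\lambda)\in\cW$ define $\cP\Pi=(F,\Gamma)$ by
\[
F=\rho p_t+Ap+Bp_y+\sum_j\lambda_j\chi_{\{j\}},\qquad\Gamma_j=\lambda_j'-[L^{-2}v_yp_y]_j.
\]
In the original variables the equation $\cP\Pi=0$ reads
\begin{equation}\label{adj}
\begin{gathered}
p_t+p_{xx}+\kappa wp_x=0,\\
M_j\tfrac d{dt}p(t,h_j(t))+[p_x]_j+\lambda_j=0,\qquad\lambda_j'=[w_xp_x]_j.
\end{gathered}
\end{equation}
Let $Z=(\zeta,k)\in\cW$ solve the linearized system
\begin{equation}\label{LZ}
Z'=G'(Y)Z+(f,0).
\end{equation}
Let $K\in V$ be piecewise affine with $K(j)=k_j$. Put $z=\zeta-Kv_y/L$ off the nodes and $z=\zeta$ at the nodes, and define
\[
\Lambda_t(Z,\Pi)=\int\rho zp\,d\mu+k\cdot\lambda.
\]
This number depends only on the values of $Y,Z,\Pi$ at time $t$. We claim that
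\begin{equation}\label{green}
\frac d{dt}\Lambda_t(Z,\Pi)=\int\rho fp\,d\mu+\big((z,k),\cP\Pi\big)_{\cH}.
\end{equation}
Indeed, $\Lambda_t=\Lambda^1+\Lambda^2+k\cdot\lambda$, where $\Lambda^1=\int\rho\zeta p\,d\mu+\int K_yvp\,dy$ and $\Lambda^2=\int Kvp_y\,dy$. Linearizing \eqref{cons} and using $K_t=\hat\zeta$, we find
\[
\frac{d\Lambda^1}{dt}=\int(\rho fp+\zeta F)\,d\mu-k'\cdot\lambda+\int\big(K_y(vp_t+L^{-2}v_yp_y)-K_tvp_y\big)dy.
\]
Next, by approximation of $v$ and $p$ in $H^1(Q)$,
\[
\frac{d\Lambda^2}{dt}=\int\big(K_tvp_y-K_yvp_t+K(v_tp_y-v_yp_t)\big)dy.
\]
On each $Q_j$ we have $v_tp_y-v_yp_t=(L^{-2}v_yp_y)_y-v_yF/L$. Integrating by parts and adding gives \eqref{green}.

We call $\Pi$ {\it invisible} on $[0,T)$ if $\Pi\in\cW(0,T')$ for all $T'<T$, $\cP\Pi=0$, and $p=0$ in $Q_N$.

\begin{proposition}\label{crit}
Let $T>0$, $\bar Y_0\in\cS$, and let $\omega_0\Subset I_N$ be an open interval. Let $\cE\subset\cV$ be a finite dimensional subspace. Assume that no nonzero invisible solution along $S_t\bar Y_0$ satisfies $\Lambda_0(\cdot,\Pi)|_\cE=0$. Then $\bar Y_0$ has a neighborhood $U$ with the following property. For $Y_0,Y_1\in U$ there are $e\in\cE$, a control $\tilde u$ supported in $[0,T]\times\bar\omega_0$, and a solution $\tilde Y$ of \eqref{str} such that
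\begin{gather*}
\tilde Y(0)=Y_1+e,\qquad\tilde Y(T)=S_TY_0,\\
\|e\|_\cV+\|\tilde u\|+\|\tilde Y-S_{(\cdot)}Y_0\|_\cW\le C\|Y_1-Y_0\|_\cV.
\end{gather*}
\end{proposition}

{\bf Proof.} We linearize along $Y=S_tY_0$. By Theorem \ref{A2}, $Y\in\cW$ depends continuously on $Y_0$. So the constants in Proposition \ref{Carl} and Theorem \ref{A1} are uniform for $Y_0$ near $\bar Y_0$.

{\bf Step 1.} Apply \eqref{carl} with $\gamma=1/L$, $\omega=\omega_0$ and $Pp=F-Bp_y-\sum\lambda_j\chi_{\{j\}}$. The term $Bp_y$ is absorbed for large $s$. Let $E_j=E(\cdot,j)$. The function $\tau/s$ is uniformly convex, with minimum at $T/2$, and $\psi<-\alpha$. Hence $E_j(t)\le e^{-cs(t-r)^2}E_j(r)$ when $s$ is large and $r$ lies between $T/2$ and $t$. By the Cauchy--Schwarz inequality, for any functions $\beta,g$ of $t$,
\[
\Big\|E_j\int_{T/2}^{\,\cdot}\beta g\,dr\Big\|_{(0,T)}\le Cs^{-1/4}\|\beta\|_{(0,T)}\|E_jg\|_{(0,T)}.
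\]
Since $\beta_j^\pm\in L^2(0,T)$, the definition of $\Gamma_j$ gives
\begin{multline*}
\|E_j\lambda_j\|_{(0,T)}\le C_s|\lambda_j(T/2)|\\
+Cs^{-1/4}\Big(\|E_j\Gamma_j\|_{(0,T)}+\sum_\pm\|E_jp_y(\cdot,j\pm0)\|_{(0,T)}\Big).
\end{multline*}
We fix $s$ so large that the traces are absorbed by the left side of \eqref{carl}.

Put $\eta(t)=\exp(-\alpha\tau(\max\{t,T/2\}))$. Then $\tau^{3/2}E\le C\eta$ everywhere, and $E\ge\eta^{5/4}$ for $t\ge T/2$. The derivative of $\eta^{3/2}$ vanishes for $t<T/2$ and is bounded by $C\eta^{5/4}$. Applying Theorem \ref{A1} backward in time to $\eta^{3/2}\Pi$, we get
\begin{equation}\label{ob1}
\|\eta^{3/2}\Pi\|_\cW\le C\big(\|\eta\cP\Pi\|+\|\eta p\|_{(0,T)\times\omega_0}+|\lambda(T/2)|\big),\qquad\Pi\in\cW.
\end{equation}

{\bf Step 2.} For all $Y_0$ near $\bar Y_0$ and all $\Pi\in\cW$,
\begin{equation}\label{ob2}
\|\eta^{3/2}\Pi\|_\cW\le C\big(\|\eta\cP\Pi\|+\|\eta p\|_{(0,T)\times\omega_0}+\|\Lambda_0(\cdot,\Pi)\|_{\cE^*}\big).
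\end{equation}
Otherwise there are $Y_0^n\to\bar Y_0$ and $\Pi^n$ for which the left side equals $1$ and the bracket tends to $0$. A subsequence of $\Pi^n$ converges weakly in every $\cW(0,T')$, $T'<T$. The coefficients $L,B$ converge uniformly, and $\beta_j^\pm$ converge in $L^2$. So the limit $\Pi$ solves $\cP\Pi=0$ along $S_t\bar Y_0$, with $p=0$ on $\omega_0$ and $\Lambda_0(\cdot,\Pi)|_\cE=0$. By unique continuation $\Pi$ is invisible. By \eqref{ob1}, $\lambda(T/2)\ne0$. This contradicts the hypothesis.

{\bf Step 3.} Let $Z_0\in\cV$ and $\mathcal N=\|Z_0\|_\cV+\|\eta^{-3/2}f\|<\infty$. By \eqref{ob2} and the Riesz theorem there are $Z^*$, $\tilde u$ supported in $[0,T]\times\bar\omega_0$, and $e\in\cE$, all linear in $(Z_0,f)$, such that $\|\eta^{-1}Z^*\|+\|\eta^{-1}\tilde u\|+\|e\|_\cV\le C\mathcal N$ and
\[
\Lambda_0(Z_0+e,\Pi)+\iint\rho(f+\tilde u)p\,d\mu\,dt+\int_0^T(Z^*,\cP\Pi)_\cH\,dt=0,\qquad\Pi\in\cW.
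\]
Let $Z$ solve \eqref{LZ} with source $f+\tilde u$ and $Z(0)=Z_0+e$. Comparison with \eqref{green} for $\Pi(T)=0$ shows that $(z,k)=Z^*$. Thus $\|\eta^{-1}Z\|\le C\mathcal N$. Since $|(\eta^{-3/4})'|\le C\eta^{-1}$, Theorem \ref{A1} gives
\[
\|Z\|_{\mathcal X}:=\|\eta^{-3/4}Z\|_\cW\le C\mathcal N.
\]
In particular $Z(T)=0$. We write $Z=Z(Z_0,f)$.

{\bf Step 4.} The second component of $G$ is linear. The first is the sum of a linear map $D\to H$ and a bounded quadratic map $V\to H$, both analytic in $h$. Hence, for $\tilde Y\in\cD$ in a $\cV$-neighborhood of the trajectory,
\begin{multline*}
\|G''(\tilde Y)[Z_1,Z_2]\|_\cH\le C\big(\|Z_1\|_\cV\|Z_2\|_\cD+\|Z_1\|_\cD\|Z_2\|_\cV\big)\\
+C\|\tilde Y\|_\cD\|Z_1\|_\cV\|Z_2\|_\cV.
\end{multline*}
Define $\mathcal R$ by $(\mathcal R(Z),0)=G(Y+Z)-G(Y)-G'(Y)Z$. For $Z_1,Z_2$ small in $\mathcal X$ it follows that
\[
\|\eta^{-3/2}(\mathcal R(Z_1)-\mathcal R(Z_2))\|\le C(\|Z_1\|_{\mathcal X}+\|Z_2\|_{\mathcal X})\|Z_1-Z_2\|_{\mathcal X}.
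\]
Take $Z_0=Y_1-Y_0$. If $U$ is small, $f\mapsto\mathcal R(Z(Z_0,f))$ is a contraction of the ball $\|\eta^{-3/2}f\|\le\|Z_0\|_\cV$. Its fixed point gives $\tilde Y=Y+Z$. $\blacksquare$

\subsection{Continuation of invisible solutions}

Let $J\subset(0,\infty)$ be an open interval. A {\it lateral solution} on $J$ is a solution of $\cP\Pi=0$ with $p=0$ for $y\ge N$. It has the regularity of $\cW$ locally in $J$, but no boundary condition is imposed at $y=0$.

\begin{proposition}\label{lat}
{\rm(a)} Let $\Pi$ be a lateral solution, $t_0\in J$ and $0\le j\le N$. If $\lambda_i(t_0)=0$ for all $i>j$, then these $\lambda_i$ vanish identically and $p=0$ for $y\ge j$. If moreover $j\ge1$, then
\begin{equation}\label{lam}
p_x(t,h_j-0)=\lambda_j,\qquad\lambda_j'=-\beta_j^-\lambda_j.
\end{equation}

{\rm(b)} Along $S_tY_0$ there are lateral solutions $\Pi^i=(p^i,\lambda^i)$ on $(0,\infty)$, $1\le i\le N$, with $\lambda^i_j(1)=\delta_{ij}$. The functions $p^i$ are analytic in $(t,Y_0)$ with values in each $C^2(\bar I_j)$. The $\Pi^i$ form a basis of the lateral solutions on every $J$.

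{\rm(c)} Put $\pi_i(t,Y_0)=p^i(t,0)$. A nonzero invisible solution on $[0,T)$ exists if and only if $\pi_1(\cdot,Y_0),\dots,\pi_N(\cdot,Y_0)$ are linearly dependent on $(0,\infty)$.
\end{proposition}

{\bf Proof.} (a) We use descending induction. If $p=0$ for $y\ge j$, the equations at the node $j$ reduce to \eqref{lam}. If in addition $\lambda_j(t_0)=0$, then $\lambda_j\equiv0$ and $p$ has zero Cauchy data at $y=j$. Unique continuation gives $p=0$ on $J\times I_{j-1}$.

(b) By Theorem \ref{A2}, $L$, $\beta_j^\pm$ and $B\in C[0,N+1]$ are analytic in $(t,Y_0)$. Suppose that $p$ is constructed for $y\ge j$. With $q^\pm=(p_y/L)(t,j\pm0)$, the equations at the node are
\[
q^-=q^++M_jp_t(t,j)+\lambda_j,\qquad\lambda_j'=\beta_j^+q^+-\beta_j^-q^-.
\]
Together with $\lambda_j(1)$ they determine analytic functions $\lambda_j$ and $q^-$. It remains to solve
\[
p_{yy}+LBp_y=-L^2p_t\quad\text{on }I_{j-1}
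\]
with analytic Cauchy data at $y=j$. We use the classical series for the sideways heat equation (compare \cite{MRR}). Let $p^{(0)}$ solve this problem with right side $0$. Let $p^{(l+1)}$ solve it with right side $-L^2\partial_tp^{(l)}$ and zero Cauchy data. Suppose that the data and coefficients are holomorphic and bounded in a disc $|t-t_0|<2r$. Then
\[
|p^{(l+1)}(t,y)|\le C\int_y^j(y'-y)|\partial_tp^{(l)}(t,y')|\,dy'.
\]
Applying Cauchy's estimate $l$ times, each time with a loss $r/l$ in the radius, we obtain
\begin{equation}\label{ser}
|p^{(l)}(t,y)|\le C\frac{(Cl/r)^l}{(2l)!},\qquad|t-t_0|<r.
\end{equation}
The bound is uniform for $Y_0$ in a small complex neighborhood. So $p=\sum_lp^{(l)}$ is analytic with values in $C(\bar I_{j-1})$, and by the equation also with values in $C^2(\bar I_{j-1})$. The terms do not depend on the disc, so $p$ is defined for all $t>0$. The basis property follows from (a) with $j=0$.

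(c) A nonzero invisible solution is a nontrivial combination of the $\Pi^i$ with $p(t,0)=0$ on $(0,T)$. By analyticity this equality holds for all $t>0$. Conversely, such a combination belongs to $\cW(\epsilon,T)$ for all $\epsilon>0$. It therefore coincides with the solution in $\cW(0,T)$ of the backward problem with the same value at $T$. $\blacksquare$

\smallskip
We pass from Proposition \ref{crit} to the original problem as follows. Once the free trajectory is reached, one follows it with $u=0$. So in the positive statements we may decrease $T$. Since $\bar h_N(0)<d$, for small $T$ there is $\omega_0\Subset I_N$ such that $X_h(\bar\omega_0)\subset\omega$ for all $h$ near $\bar h([0,T])$. Then $u=\tilde u\circ X_h^{-1}$ is supported in $\omega$ and is small with $\tilde u$. Taking $\cE=\{0\}$, we conclude that {\it linear independence of the functions $\pi_i(\cdot,\bar Y_0)$ implies local controllability to $\bar Y$ in every time.}

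\subsection{Proof of (i) and of Corollary \ref{Cor}}

Let $N=1$. By Theorem \ref{A2}, $\bar Y(t)$ tends to a rest state, and $L_0(t)\to\ell>0$. By \eqref{lam}, the Cauchy data of $p^1/\lambda^1_1(n)$ at $y=1$ are
\[
0\qquad\text{and}\qquad L_0(t)\exp\Big(-\int_n^t\beta_1^-\Big).
\]
On complex discs of a fixed radius centered at $t=n$, these data tend uniformly to $0$ and $\ell$ as $n\to\infty$. On the same discs $L_0\to\ell$ and $B\to0$. Thus the first term of the series tends to $\ell(y-1)$, and each further term tends to $0$. The bound \eqref{ser} is uniform in $n$, so
\[
\pi_1(n,\bar Y_0)/\lambda_1^1(n)\to-\ell\ne0.
\]
Hence $\pi_1(\cdot,\bar Y_0)\not\equiv0$, which proves (i).

For the corollary choose $\omega_0$ so close to $y=2$ that $X_h(\bar\omega_0)\subset(d,b)$ for every $h\in\Omega$. Apply Proposition \ref{crit} with $T=1$ and $\cE=\{0\}$. Each rest state has a neighborhood in which any state can be steered in time $1$ onto the free trajectory of any other. Let $Y_\infty$ and $\bar Y_\infty$ be the limits of $S_tY_0$ and $S_t\bar Y_0$. Let $Y_0$ evolve freely into the neighborhood of $Y_\infty$, and steer it to $Y_\infty$. The segment of rest states from $Y_\infty$ to $\bar Y_\infty$ is compact, so we reach $\bar Y_\infty$ in finitely many steps. We stay there until time $T-1$. For large $T$ the state $\bar Y(T-1)$ lies in the neighborhood of $\bar Y_\infty$, and one more step gives \eqref{goal}. $\blacksquare$

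\subsection{Proof of (ii)}

From now on we work in the original variables. Consider a solution whose control vanishes for $x<h_N(t)$, and put
\[
\sigma=\frac\kappa2-1,\qquad\Phi(t,x)=\int_a^xw\,dx'+\sum_{h_i(t)<x}M_ih_i'(t)+\int_0^tw_x(r,a)\,dr.
\]
By \eqref{m1} and \eqref{m2}, in each gap $(h_j,h_{j+1})$ with $j<N$,
\begin{equation}\label{Phi}
\Phi_x=w,\qquad\Phi_t=w_x-\frac\kappa2w^2.
\end{equation}

\begin{proposition}\label{cusp}
Let $\kappa\ne2$, and let $Y_0^*=(w^*,h^*)\in\cS$ satisfy $w^*(x)=|x-h_j^*|^{2/3}$ near each $h_j^*$. Then the functions $\pi_i(\cdot,Y_0^*)$ are linearly independent.
\end{proposition}

{\bf Proof.} Otherwise Proposition \ref{lat} gives a nonzero invisible $\Pi\in\cW(0,1)$. Let $j$ be the largest index with $\lambda_j\not\equiv0$. Then $p=0$ for $x\ge h_j$, \eqref{lam} holds, and $\lambda_j(0)\ne0$. Write $h=h_j$, $\beta=\beta_j^-$ and $\xi=x-h(t)$. We work in a strip $-\ell<\xi<0$, $0<t<1$, contained in one gap. For $t>0$, analyticity in time and the equations show that $w$ is $C^2$ and $p$ is $C^3$ in $x$ up to $\xi=0$.

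{\bf Step 1.} We show that for some $c>0$
\begin{equation}\label{sing}
\int_0^t\beta\,dr=-ct^{5/6}+O(t),\qquad t\to0.
\end{equation}
Multiply $w(t,h+\xi)-h'(t)$ by a cutoff in $\xi$ equal to $1$ near $0$, and let $\varpi$ be the odd extension of the product from $\xi<0$. We have $h''\in L^2$ and $w_x\in L^2_tL^\infty_x$. Hence $F=\varpi_t-\varpi_{\xi\xi}$ belongs to $L^2_tL^\infty_\xi$. Also $\varpi(0,\xi)=-|\xi|^{2/3}\operatorname{sgn}\xi+O(|\xi|)$ on $\R$. Duhamel's formula gives, with $c'>0$,
\[
\beta(t)=\varpi_\xi(t,0)=-c't^{-1/6}+O\Big(1+\int_0^t(t-r)^{-1/2}\|F(r)\|_{L^\infty}dr\Big).
\]
Integration in time yields \eqref{sing}.

{\bf Step 2.} We make the Hopf--Cole substitution $\Psi_0=p_xe^{\kappa\Phi/2}$. By \eqref{adj} and \eqref{Phi}, $\partial_t\Psi_0+\partial_x^2\Psi_0=0$. Differentiating $p(t,h(t))=0$ gives $p_{xx}+(\kappa-1)h'p_x=0$ at $x=h-0$. Equivalently, $\partial_x\Psi_0+\sigma h'\Psi_0=0$ there. So $\Psi(t,\xi)=e^{\sigma h'\xi}\Psi_0(t,h+\xi)$ satisfies
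\begin{equation}\label{Psi}
\begin{gathered}
\Psi_t+\Psi_{\xi\xi}=(\kappa-1)h'\Psi_\xi-\sigma(1+\sigma)h'^2\Psi+\sigma h''\xi\Psi,\\
\Psi_\xi(t,0)=0.
\end{gathered}
\end{equation}
Its trace is $\Psi(t,0)=\lambda_j(t)e^{\kappa\Phi(t,h-0)/2}$. By \eqref{lam} and \eqref{Phi}, the logarithmic derivative of the trace is $\sigma\beta+O(1)$. Therefore
\begin{equation}\label{tr}
\Psi(t,0)=\Psi(0,0)\big(1-c\sigma t^{5/6}+O(t)\big),\qquad\sigma\Psi(0,0)\ne0.
\end{equation}

{\bf Step 3.} The backward equation \eqref{Psi} forces more regularity at $t=0$ than \eqref{tr} allows. Extend $\Psi$ evenly in $\xi$. Since $p\in W$, we have $\Psi\in L^\infty_tL^2_\xi\cap L^2_tH^1_\xi$. Take cutoffs $\vartheta_1,\vartheta_2,\vartheta_3\in C_0^\infty((-1,1)\times(-\ell,\ell))$ equal to $1$ near the origin, each supported in the interior of the set where the previous one equals $1$. For $t>0$ put $F_i=(\partial_t+\partial_\xi^2)(\vartheta_i\Psi)$. On the support of $\vartheta_i$,
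\[
|F_i|\le C(|\Psi|+|\Psi_\xi|+|h''||\xi\Psi|).
\]
With the heat kernel $\mathsf G$, extended by zero to negative times,
\[
(\vartheta_i\Psi)(t)=-\int_0^1\mathsf G(r-t)*F_i(r)\,dr.
\]
First, $F_1\in L^2$, so $\vartheta_1\Psi\in L^\infty_tH^1_\xi$. Hence $F_2$ is the sum of a function in $L^\infty_tL^2_\xi$ and a function bounded by $C|h''(t)|$. This gives
\[
\|\partial_\xi(\vartheta_2\Psi)(t)\|_{L^\infty}\le Cg(t),\qquad g(t):=1+\int_t^1(r-t)^{-1/2}|h''(r)|\,dr.
\]
By Young's inequality $g\in L^{12}(0,1)$. Finally $|F_3|\le C(g+|h''||\xi|)$, and
\[
\int_\R|\mathsf G(r,\xi)-\mathsf G(r-t,\xi)|\,|\xi|^i\,d\xi\le Cr^{i/2}\min\{1,t/r\},\qquad i=0,1.
\]
By H\"older's inequality,
\[
|\Psi(t,0)-\Psi(0,0)|\le C\int_0^1\min\{1,t/r\}\big(g(r)+r^{1/2}|h''(r)|\big)dr=O(t^{11/12}).
\]
This contradicts \eqref{tr}. $\blacksquare$

\smallskip
States $Y_0^*$ as in Proposition \ref{cusp} exist, since $2/3>1/2$. Fix one. The Wronskian of linearly independent analytic functions is not identically zero. So for some $t_*>0$ the analytic function
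\[
\Delta(Y_0)=\det\big(\partial_t^{l-1}\pi_i(t_*,Y_0)\big)_{i,l=1}^N
\]
is nonzero at $Y_0^*$. Since $\cS$ is connected, $\{\Delta\ne0\}$ is open and dense. On this set the $\pi_i$ are linearly independent, and (ii) follows. $\blacksquare$

\subsection{Proof of (iii)}

Put $\phi=e^{-\Phi}$ and $m_j(t)=\int_{h_j}^{h_{j+1}}\phi\,dx$ for $0\le j<N$. Then $m_j/m_0=J_j/J_0$. For any $\kappa$, \eqref{Phi} gives
\begin{equation}\label{mass}
\phi_t+(w\phi)_x=\sigma w^2\phi,\qquad m_j'=\sigma\int_{h_j}^{h_{j+1}}w^2\phi\,dx.
\end{equation}
Let $\bar Y=(0,\bar h)$ and let $\epsilon>0$ be small. If $\delta$ and $U$ are small enough, every solution with $Y(0)\in U$ and $\|u\|_{Q_\omega}\le\delta$ satisfies $|w|+|h-\bar h|<\epsilon$ on $[0,T]$. To see this, apply Theorem \ref{A2}(a) up to the first time at which the inequality fails. In particular $h_N<d$, and the gaps are bounded below.

Define
\[
\vartheta=\frac1{m_0}\int_a^x\phi\,dx'\ \text{ on }(a,h_1),\qquad\vartheta=\frac1{m_1}\int_x^{h_2}\phi\,dx'\ \text{ on }(h_1,h_2),
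\]
and $\vartheta=0$ for $x\ge h_2$. This function is continuous. Let $\Theta=\int_x^b\vartheta\,dx'$. By \eqref{mass},
\begin{equation}\label{drift}
\frac d{dt}\log\frac{m_1}{m_0}=\sigma\int\Theta_{xx}w^2dx,
\end{equation}
and $\vartheta_t=-w\vartheta_x+O(\epsilon^2)$. On $(a,h_2)$ the function $|\vartheta_x|$ lies between two positive constants. Hence $|\Theta_t|\le C\epsilon$ and $\Theta\ge c(h_2-x)^2$ there.

Multiply \eqref{m1} by $2\Theta w$, which vanishes on $\omega$, and use \eqref{m2}:
\begin{multline*}
\frac d{dt}\Big(\int\Theta w^2dx+M_1\Theta(t,h_1)h_1'^2\Big)=\int\Theta_{xx}w^2dx-2\int\Theta w_x^2\,dx\\
+\int\Big(\Theta_t+\frac{2\kappa}3w\Theta_x\Big)w^2dx+M_1h_1'^2\frac d{dt}\Theta(t,h_1).
\end{multline*}
Since $w(t,a)=0$, Hardy's inequality gives $\int_a^{h_2}w^2\le4\int_a^{h_2}(h_2-x)^2w_x^2$. Also $h_1'^2\le C\int_a^{h_1}w_x^2$. So the last two terms are bounded by $C\epsilon\int\Theta w_x^2\,dx$.

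Take $C\epsilon\le1$ and suppose that $w(0)=w(T)=0$. Then $\iint\Theta_{xx}w^2\,dx\,dt\ge0$. At a rest state $m_1/m_0=L_1/L_0$, so \eqref{drift} yields
\[
(\kappa-2)\Big(\frac{L_1(T)}{L_0(T)}-\frac{L_1(0)}{L_0(0)}\Big)\ge0.
\]
For $h(T)=\bar h$, every neighborhood of $\bar Y$ contains initial rest states that violate this inequality. This proves (iii). $\blacksquare$

\subsection{Proof of (iv)}

Now $\sigma=0$. By \eqref{mass} the $m_j$ are constant as long as $h_N\le d$, and hence so is $\cI$.

We determine the invisible solutions along $\bar Y$. For $c=(c_0,\dots,c_{N-1})\in\R^N$ let $p$ be continuous, with $p=0$ for $x\ge h_N$ and $p_x=c_j\phi$ on $(h_j,h_{j+1})$. Put $\lambda_j=-[p_x]_j$. The values $p(t,h_j(t))$ are constant. In the $j$-th gap $p_t=p_{xx}=-c_jw\phi$, and $\phi_t+w\phi_x=-w_x\phi$. Thus \eqref{adj} holds. These solutions form a space of dimension $N$, so they are all the lateral solutions. The invisible ones are those with $\sum c_jm_j=0$, and they are parametrized by $(c_1,\dots,c_{N-1})$.

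Let $\Pi$ be invisible and $e=(\zeta,0)$, with $\zeta$ written in the variable $x$. Integration by parts gives, at $t=0$,
\begin{align*}
\Lambda_0(e,\Pi)&=-\int p_x\Big(\int_a^x\zeta\,dx'+\sum_{h_i<x}M_i\zeta(h_i)\Big)dx\\
&=\sum_{j=0}^{N-1}c_j\,dJ_j[e]=J_0\sum_{j=1}^{N-1}c_j\,d(J_j/J_0)[e].
\end{align*}
The left side vanishes for all $\zeta$ only if $p(0)=0$, that is, only if $c=0$. Therefore $d\cI(\bar Y_0)$ maps $V\times\{0\}$ onto $\R^{N-1}$. Choose a subspace $\cE\subset V\times\{0\}$ on which it is bijective. By the same formula, $\cE$ satisfies the hypothesis of Proposition \ref{crit}.

Let $Y_1$ be close to $\bar Y_0$ with $\cI(Y_1)=\cI(\bar Y_0)$, and take $T$ small as before. Proposition \ref{crit} gives a small $e\in\cE$ such that a small control steers $Y_1+e$ to $\bar Y(T)$, with $h_N<d$ throughout. By conservation, $\cI(Y_1+e)=\cI(\bar Y_0)=\cI(Y_1)$. Since $\cI$ is $C^1$ and $d\cI(\bar Y_0)$ is injective on $\cE$,
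\[
\|e\|_\cV\le C|\cI(Y_1+e)-\cI(Y_1)|=0.
\]
Hence $e=0$, and Theorem \ref{T2} is proved. $\blacksquare$

\section{Appendix}

\begin{theorem}\label{A1}
Let $(\rho,\gamma)$ be admissible. Let $\mathcal B(t):\cD\to\cH$ be a strongly measurable family of linear maps such that, for some $\beta\in L^2(0,T)$ and all $\epsilon\in(0,1]$,
\begin{equation}\label{pert}
\|\mathcal B(t)Z\|_\cH\le\epsilon\|Z\|_\cD+\epsilon^{-1}\beta(t)\|Z\|_\cV.
\end{equation}
For $F\in L^2(0,T;\cH)$ and $Z_0\in\cV$ the problem
\[
(\rho z_t-A_\gamma z,\,k')+\mathcal BZ=F,\qquad Z(0)=Z_0,
\]
has a unique solution $Z=(z,k)\in\cW$, and $\|Z\|_\cW\le C(\|F\|+\|Z_0\|_\cV)$. The constant depends on the coefficients only through $\|\beta\|_{(0,T)}$ and the lower bounds and Lipschitz norms of $\rho,\gamma$.
\end{theorem}

{\bf Proof.} Let $\mathcal B=0$ and let $f$ be the first component of $F$. Galerkin approximations in $V$ satisfy
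\[
\int\rho z_t^2\,d\mu+\frac12\frac d{dt}\int\gamma z_x^2\,dx=\int fz_t\,d\mu+\frac12\int\gamma_tz_x^2\,dx.
\]
This yields a solution in $H^1(0,T;H)\cap L^\infty(0,T;V)$. By the equation it lies in $L^2(0,T;D)$. Testing with $z$ gives uniqueness. Uniformly in $t\le T$,
\[
\|Z(t)\|_\cV^2+\|Z\|_{\cW(0,t)}^2\le C\Big(\|Z_0\|_\cV^2+\int_0^t\|F\|_\cH^2\,dr\Big).
\]
In the general case apply this inequality with right side $F-\theta\mathcal BZ$, $0\le\theta\le1$. Taking $\epsilon$ small in \eqref{pert} and using Gronwall's lemma, we obtain an a priori estimate uniform in $\theta$. The method of continuity finishes the proof. $\blacksquare$

\smallskip
The theorem applies to \eqref{LZ} and, after time reversal, to $\cP$. In both cases \eqref{pert} holds with $\beta=C(1+\|v(t)\|_D)$. For $\cP$ this follows from the trace inequality $|p_y(j\pm0)|^2\le C\|p\|_V\|p\|_D$, applied to $p$ and to $v$.

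\begin{theorem}\label{A2}
{\rm(a)} Solutions of \eqref{str} with given $Y_0$ and $\tilde u$ are unique. Free trajectories exist for all $t\ge0$. Given $T$ and $\bar Y_0$, a solution in $\cW$ exists for $(Y_0,\tilde u)$ near $(\bar Y_0,0)$ and depends analytically on these data.

{\rm(b)} As $t\to\infty$, $S_tY_0$ converges in $\cV$ to a rest state $Y_\infty\in\cS$.

{\rm(c)} The functions $S_tY_0\in\cV$ and $\beta_j^\pm$ are analytic in $(t,Y_0)\in(0,\infty)\times\cS$. For fixed $Y_0$ there is $r>0$ such that, for large $n$, they extend holomorphically to $|t-n|<r$. As $n\to\infty$ they tend to $Y_\infty$ and $0$ uniformly on these discs.
\end{theorem}

{\bf Proof.} (a) The difference of two solutions satisfies a homogeneous system covered by Theorem \ref{A1}, so it vanishes. Consider
\begin{equation}\label{ift}
Y'=\vartheta G(Y)+(\tilde u,0),\qquad Y(0)=Y_0,
\end{equation}
with a real parameter $\vartheta$. This is an analytic equation for $Y\in\cW$. At a solution with $\vartheta=1$, its derivative in $Y$ is invertible by Theorem \ref{A1}. So the solution persists for nearby $(\vartheta,Y_0,\tilde u)$ and is analytic in these data.

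A free solution satisfies
\[
\frac12\frac d{dt}\Big(\int w^2dx+\sum M_jh_j'^2\Big)=-\int w_x^2\,dx.
\]
Hence the energy decays exponentially, and $\int\|v\|_{L^\infty}^2dt$ is bounded in terms of the initial energy. Take in \eqref{cons} the piecewise affine $\theta$ with $\theta(i)=\delta_{ij}$. Then
\[
\frac d{dt}\Big(\int\rho v\theta\,d\mu+\log\frac{L_{j-1}}{L_j}\Big)=O(\|v\|_{L^\infty}^2).
\]
Since $\sum L_j=b-a$, all gaps are bounded below, uniformly in time and locally uniformly in $Y_0$. (Absence of collisions in this model goes back to \cite{VZ2}.) Theorem \ref{A1}, with the lower order term $Bv_y$, now bounds $Y$ in $\cW(0,T)$ locally uniformly in $Y_0$. By weak compactness and the Aubin--Lions lemma, the set of $Y_0$ having a free solution on $[0,T]$ is closed in $\cS$. It is also open and contains the rest states, so it equals $\cS$.

(b) Since $h'$ decays exponentially, $h(t)$ has a limit $h_\infty$, and its gaps are positive. Since $\int_0^\infty\|v\|_V^2dt<\infty$, for large $t$ the interval $[t-1,t]$ contains a time at which $Y$ is close to $Y_\infty=(0,h_\infty)$. Continuous dependence near this stationary solution gives $Y(t)\to Y_\infty$.

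(c) We use Angenent's parameter trick \cite{An}. For $\tilde u=0$ the solution of \eqref{ift} on $[0,t_0]$ is $t\mapsto S_{\vartheta t}Y_0$. Hence
\[
S_{\vartheta t_0}Y_0\qquad\text{and}\qquad\int_0^{\vartheta t_0}\beta_j^\pm\,dt=\vartheta\int_0^{t_0}\beta_j^\pm(\vartheta t)\,dt
\]
are analytic in $(\vartheta,Y_0)$ for $\vartheta$ near $1$. Differentiating the second function in $\vartheta$, we obtain the first assertion. Now take $t_0=1$. Both functions have bounded holomorphic extensions to a complex neighborhood of $(1,Y_\infty)$. At the initial state $Y_\infty$ they equal $Y_\infty$ and $0$ for all $\vartheta$. Insert the initial states $S_{n-1}Y_0\to Y_\infty$ and put $t=n-1+\vartheta$. Cauchy's estimates give the remaining assertions. $\blacksquare$

\end{document}
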